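# Instance-optimality without an action gap: A sharp threshold for variance-reduced $Q$-learning on smoothed MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced $Q$-learning is known to attain the local minimax risk for estimating an optimal $Q$-function once the sample size exceeds a threshold set by the smallest action gap, or by a related Lipschitz constant. This threshold can grow quadratically with the number of states, even for randomly drawn rewards. Khamaru, Xia, Wainwright and Jordan conjectured that roughly $(1-\gamma)^{-3}$ samples per state-action pair always suffice. We prove the conjecture in the sense of smoothed analysis. Take any discounted Markov decision process, and perturb its mean rewards independently at scale $\rho$. With high probability, variance-reduced $Q$-learning attains the local minimax risk of the resulting instance from $(1-\gamma)^{-3}\rho^{-2}$ samples per pair, up to logarithmic factors. No gap or Lipschitz condition is needed, and the algorithm does not know $\rho$. We also show that no estimator has a smaller threshold, and we determine the factor by which the local minimax risk must be exceeded below it.

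## 1 Introduction

Worst-case bounds do not explain why one Markov decision process (MDP) is easier to learn than another. Instance-dependent theory addresses this question by comparing an algorithm, on each MDP, with the best procedure tailored to that MDP and one alternative. Such a comparison is useful only if it takes effect at a reasonable sample size.

For optimal $Q$-functions, the basic result is due to Khamaru, Xia, Wainwright and Jordan [KXWJ21]. They identified a variance functional that lower bounds the local minimax risk, and showed that variance-reduced $Q$-learning [SWW+18, Wai19] attains it. Their upper bound requires a unique optimal policy or a Lipschitz condition, and a sample size governed by the corresponding gap or Lipschitz constant. They conjectured that these requirements can be dropped.

Conditions of the same kind appear in later analyses of averaged $Q$-learning [LYL+23] and in Gaussian approximation results [Liu26]. Mou et al. [MKW+22] give a bound in terms of a Gaussian supremum over all local linearizations of the Bellman operator, which can exceed the local minimax risk when many actions are nearly tied. Work on inference with tied actions [Wei25, LLA+26] studies asymptotic confidence intervals for a scalar optimal value.

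The difficulty is that large MDPs typically have many near-ties. If $|\mathcal X|$ action gaps are spread over an interval of length $\rho$, the smallest is of order $\rho/|\mathcal X|$. Sample sizes that are logarithmic in $|\mathcal X|$ then cannot identify the optimal policy. We show that they nevertheless suffice for instance-optimal estimation on all but a small fraction of instances.

We measure this fraction as in smoothed analysis [ST04]. For MDPs, that framework has been used to study running times [CY22, LS24]. Li et al. [LWCC20] perturb the rewards inside their algorithm in order to create an inverse-polynomial gap. Our argument does not pass through a gap.

### 1.1 Some background

An MDP $\mathcal P=(\mathbf P,r)$ has a finite state space $\mathcal X$, a finite action space $\mathcal U$, and a discount factor $\gamma\in[\frac12,1)$. We set
$$H=\frac1{1-\gamma},\qquad D=|\mathcal X||\mathcal U|.$$
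Each pair $z=(x,u)$ has a mean reward $r(z)$ and a next-state distribution $\mathbf P_z$. For $\theta\in\mathbb R^D$, let $V_\theta(x)=\max_u\theta(x,u)$. The optimal $Q$-function $\theta^\star$ is the fixed point of the Bellman operator $\mathbf T(\theta)=r+\gamma\mathbf PV_\theta$, and $V^\star=V_{\theta^\star}$.

We observe $N$ independent samples from a generative model. Sample $k$ contains, for every pair $z$, a next state $Z_k(z)\sim\mathbf P_z$ and a reward $R_k(z)\sim\mathcal N(r(z),\sigma_r^2)$. All these variables are independent, and $\sigma_r=0$ is allowed. The empirical Bellman operator is
$$\widehat{\mathbf T}_k(\theta)(z)=R_k(z)+\gamma V_\theta(Z_k(z)).$$

For a deterministic policy $\pi$, define
$$(\mathbf P^\pi\theta)(z)=\sum_y\mathbf P_z(y)\,\theta(y,\pi(y)),\qquad \mathbf U^\pi=(\mathbf I-\gamma\mathbf P^\pi)^{-1},\qquad\theta^\pi=\mathbf U^\pi r.$$
The matrix $\mathbf U^\pi$ is nonnegative, its rows sum to $H$, and its diagonal entries are at least one. We write $\theta(y)$ for the optimal $Q$-function of $(\mathbf P,y)$. The classical identity
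$$\theta(y)=\max_\pi\mathbf U^\pi y\qquad\text{(entrywise)}\tag{1}$$
shows that each entry of $\theta(y)$ is convex in $y$ and $H$-Lipschitz in the $\ell_\infty$-norm.

Following [CL15, KXWJ21], the local minimax risk at sample size $m$ is
$$\mathfrak M_m(\mathcal P)=\sup_{\mathcal P'}\ \inf_{\widehat\theta_m}\ \max_{\mathcal Q\in\{\mathcal P,\mathcal P'\}}\sqrt m\;\mathbb E_{\mathcal Q}\|\widehat\theta_m-\theta^\star(\mathcal Q)\|_\infty .$$
The alternative $\mathcal P'$ may have any transitions and mean rewards.

### 1.2 Contributions of this paper

**An instance-dependent functional.** Let $\varphi_z(V)$ be the standard deviation of $V$ under $\mathbf P_z$, and let $\sigma_z^2=\sigma_r^2+\gamma^2\varphi_z(V^\star)^2$. The functional of [KXWJ21] is
$$\nu(\pi)(z_0)=\Big(\sum_z\mathbf U^\pi(z_0,z)^2\sigma_z^2\Big)^{1/2},\qquad\nu_\star=\max_{\pi\text{ optimal}}\|\nu(\pi)\|_\infty .$$
When the optimal policy cannot be identified, nearly optimal policies also contribute to the risk. We account for them through
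$$\Gamma(t)=\max_{\pi,z_0}\Big\{t\,\nu(\pi)(z_0)-(\theta^\star-\theta^\pi)(z_0)\Big\}.\tag{2}$$
This function is nondecreasing. It satisfies $\Gamma(t)\ge t\nu_\star$, with equality for all sufficiently small $t\geq 0$.

**Upper and lower bounds.** Theorem 1 shows that $\Gamma$ lower bounds the local minimax risk. Theorem 2, our main result, gives a matching upper bound when the mean rewards are drawn independently from distributions that are spread out at scale $\rho$. For rewards and reward noise of unit size, and $N\gtrsim H^3$, the error exceeds the local minimax risk by at most the factor
$$1+\min\Big\{H,\ \frac{H^{3/2}}{\rho\sqrt N}\Big\},\tag{3}$$
up to logarithmic factors in the sample size. Theorem 3 shows that every estimator must pay this factor. The sample sizes required for instance-optimality compare as follows.

| Assumption | Sample size per pair | Source |
|---|---|---|
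| Unique optimal policy, gap $\Delta$ | $H^{3+\beta}/\Delta^2$, $\beta>0$ | [KXWJ21] |
| Lipschitz constant $L$ | $H^{3+\beta}\min\{H^2L^2,\Delta^{-2}\}$, $\beta>0$ | [KXWJ21] |
| Rewards perturbed at scale $\rho$ | $H^3/\rho^2$, sufficient and necessary | Theorems 2 and 3 |

On the perturbed instances of Example 1, both earlier requirements are at least of order $|\mathcal X|^2H^3/\rho^2$.

**Proof ideas and their origins.** The upper bound conditions on the estimate. This fixes the selected policy, and we show that the noise remains nearly centered under the conditioning. The principle is familiar from Bayesian treatments of selection bias [Daw94, Efr11], randomized selective inference [TT18] and adaptive data analysis [JLN+20]. A one-sided shift property of the perturbation, like the one we use, underlies the perturbed-leader method [KV05].

Two additional issues arise here. The noise distribution depends on the rewards through $V^\star$, and the reward densities may be rough. We handle them by a determinant estimate and a convex-order comparison, respectively. The lower bound in Theorem 3 uses moment matching, as in nonsmooth functional estimation [LNS99, CL11].

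**Notation.** The symbols $c,c_0,c_1$ denote positive universal constants, and $c$ may change between lines. The relation $\gtrsim$ hides logarithmic factors. Products and inequalities between vectors are entrywise. We write $\|V\|_{\rm span}=\max V-\min V$, and
$$b=\|V^\star\|_{\rm span}\le2H\|r\|_\infty,\qquad B=\|r\|_\infty+\sigma_r/\sqrt H .$$

## 2 Main results

Section 2.1 lower bounds the local minimax risk. Section 2.2 gives the upper bound, and Section 2.3 shows that its sample size requirement is sharp.

### 2.1 Instance-dependent lower bounds

With the convention $0/0=0$, define
$$N_0=\max\Big\{H^2,\ \min\Big\{\frac{H^2b^2}{\nu_\star^2},\frac{b^2}{\sigma_r^2}\Big\}\Big\}.$$

**Theorem 1.** *For every MDP $\mathcal P$ and every $m\ge N_0$,*
$$\frac{\mathfrak M_m(\mathcal P)}{\sqrt m}\ \ge\ \frac16\,\Gamma\Big(\frac1{2\sqrt m}\Big).$$

The proof, in Section 3, applies the perturbation of [KXWJ21] to a policy that need not be optimal. Up to a constant, $N_0$ is no larger than the sample size required in their lower bound. If $\sigma_r\ge\|r\|_\infty/\sqrt H$, then $N_0\le4H^3$.

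### 2.2 Instance-dependent upper bounds

#### 2.2.1 Variance-reduced $Q$-learning

We use the updates of [Wai19, KXWJ21] with batches of equal size. Given $\delta\in(0,1)$, set
$$\ell=\log\frac{2DN}\delta,\qquad M=\lceil2\log_2N\rceil,\qquad n=\Big\lfloor\frac{N-1}{2M}\Big\rfloor,\qquad m=\Big\lfloor\frac n{1600\,\ell^2}\Big\rfloor .\tag{4}$$
Only $M$ and $n$ are used by the algorithm.

> **Algorithm VR-QL.** Use one sample $R$ of the rewards to set $\bar\theta_1=R+\gamma H\max_zR(z)$. For epochs $j=1,\dots,M$:
>
> 1. Let $\overline{\mathbf T}$ be the average of $n$ fresh empirical operators.
> 2. Set $\theta_1=\bar\theta_j$. With $n$ further fresh operators and stepsizes $a_k=(1+k/H)^{-1}$, compute for $k=1,\dots,n$
> $$\theta_{k+1}=(1-a_k)\theta_k+a_k\big\{\widehat{\mathbf T}_k(\theta_k)-\widehat{\mathbf T}_k(\bar\theta_j)+\overline{\mathbf T}(\bar\theta_j)\big\}.$$
> 3. Set $\bar\theta_{j+1}=\theta_{n+1}$.
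>
> Return $\bar\theta_{M+1}$.

#### 2.2.2 Non-asymptotic guarantees

Call a probability density $p$ on $\mathbb R$ **$\rho$-diffuse** if
$$p(t+h)\ge\tfrac12\,p(t)\qquad\text{for all }t\in\mathbb R\text{ and }0\le h\le\rho.\tag{5}$$
The condition places no restriction on location and requires no continuity. Every translate of an exponential, Laplace, logistic or Gumbel density with scale at least $2\rho$ satisfies it. Our main setting is the following.

- **Setting DIF.** The kernel $\mathbf P$ is arbitrary. The mean rewards $r(z)$ are drawn independently from $\rho$-diffuse densities $p_z$, which may depend on $z$ and $\mathbf P$.

The mean rewards are drawn once, before sampling begins. The target $\theta^\star$ and the quantities $\Gamma,b,B,N_0,\mathfrak M_m$ all refer to the realized MDP.

For comparison, we also include the two deterministic settings of [KXWJ21].

- **Setting UNQ.** The optimal policy $\pi^\star$ is unique. We set $\rho=\Delta:=\min_{x,\,u\ne\pi^\star(x)}\{V^\star(x)-\theta^\star(x,u)\}$. The gap defined in [KXWJ21] is at most this quantity.
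- **Setting LIP.** For some optimal $\pi^\star$, we have $\|(\mathbf P^\pi-\mathbf P^{\pi^\star})(\theta-\theta^\star)\|_\infty\le L\|\theta-\theta^\star\|_\infty^2$ whenever $\pi$ is greedy for $\theta$. We set $\rho=1/(HL)$.

**Theorem 2.** *Suppose that $m\ge20H^3$, which holds when $N\ge cH^3\ell^3$. Define*
$$\Lambda=1+\min\Big\{H,\ \frac{BH^{3/2}}{\rho\sqrt m}\Big\}.$$
*In each of the settings DIF, UNQ and LIP, with probability at least $1-\delta$,*
$$\|\bar\theta_{M+1}-\theta^\star\|_\infty\le c\,\Lambda\Big\{\Gamma\Big(\frac1{2\sqrt m}\Big)+\frac{Hb}m\Big\}.\tag{6}$$
*On the same event, if $m\ge N_0$, then*
$$\|\bar\theta_{M+1}-\theta^\star\|_\infty\le c\,\Lambda\,\frac{\mathfrak M_m(\mathcal P)}{\sqrt m}.\tag{7}$$
*In setting DIF, the probability is over both the mean rewards and the samples.*

See Section 4 for the proof.

**Comparing the upper and lower bounds.** By (4), we have $m\ge cN/\ell^3$. Suppose that $\rho\le1$ and $H^{-1/2}\le\sigma_r\le H^{1/2}$, and consider realizations with $\|r\|_\infty\le1$. Then $B\le2$ and $N_0\le4H^3$. On the event in Theorem 2,
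$$N\ge\frac{c\,\ell^3}{(1-\gamma)^3\rho^2}\quad\Longrightarrow\quad\|\bar\theta_{M+1}-\theta^\star\|_\infty\le c\,\frac{\mathfrak M_m(\mathcal P)}{\sqrt m}.\tag{8}$$
For $\rho$ of constant or inverse-logarithmic order, this is the sample size conjectured in [KXWJ21].

Setting DIF is the new content of the theorem. In the other two settings the argument is essentially known, and our logarithmic factors are larger than those in [KXWJ21]. Including them shows that *a random perturbation of size $\rho$ gives the same guarantee as a uniform action gap of size $\rho$.*

**Gaussian perturbations.** The theorem also covers independent $r(z)\sim\mathcal N(r_0(z),\tau^2)$ for arbitrary $r_0$, with $\rho=\tau/(3\sqrt\ell)$ and failure probability $2\delta$. To see this, continue the log-density along its tangent beyond $r_0(z)+\tau\sqrt{2\ell}$ and renormalize. The new density is $\rho$-diffuse, and it is within $e^{-\ell}\le\delta/D$ of the Gaussian in total variation.

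**Example 1 (Small gaps on typical instances).** Let two actions share a transition kernel under which each state stays put with probability at least $1/2$. Let $r(x,u)=r_0(x)+G(x,u)$, where the $G(x,u)$ are independent Laplace variables of scale $2\rho$. With probability at least $0.99$,
$$\Delta\le\frac{c\rho}{|\mathcal X|}\qquad\text{and}\qquad L\ge\frac1{4\Delta}.$$
Both settings of [KXWJ21] therefore require $N\gtrsim|\mathcal X|^2H^3/\rho^2$. In this example $\Gamma(t)=t\nu_\star$ for all $t$. Hence (6) gives their error bound $\nu_\star/\sqrt N+Hb/N$, up to logarithms, as soon as $N\gtrsim H^3\max\{1,B^2/\rho^2\}$. See Appendix A for the calculations.

### 2.3 Sharpness of the sample size requirement

Our last result shows that the factor $\Lambda$ cannot be removed by debiasing or by any other change of estimator.

**Theorem 3.** *There are universal constants $c_0,c>0$ with the following property. Suppose that $N\ge2$, $\sigma_r\le\sqrt H$ and*
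$$\max\{\rho,\sqrt{H/N}\}\le\frac1{c_0\log N}.$$
*Consider MDPs with $2N^3$ states and two actions. For every estimator $\widehat\theta_N$, there are a kernel $\mathbf P$ and $\rho$-diffuse reward densities such that, with probability at least $1/4$, we have $\|r\|_\infty\le1$ and*
$$\|\widehat\theta_N-\theta^\star\|_\infty\ \ge\ \frac c{\log^2N}\,\min\Big\{H,\frac{H^{3/2}}{\rho\sqrt N}\Big\}\cdot\frac{\sup_{m'\ge H}\mathfrak M_{m'}(\mathcal P)}{\sqrt N}.$$

The proof is in Section 5. Since $\log D\asymp\log N$ in this construction, the threshold (8) and the factor (3) are optimal up to logarithms, jointly in $H$ and $\rho$. Taking $\rho=\sqrt{H/N}$ shows that a restriction such as DIF is needed, because no estimator attains the local minimax risk on all MDPs.

## 3 Proof of Theorem 1

Let $t=1/(2\sqrt m)$, and let $(\pi,z_0)$ attain the maximum in (2). Write $\mu_z=\mathbf U^\pi(z_0,z)$ and $\nu=\nu(\pi)(z_0)$. Since $t\nu\ge\Gamma(t)\ge t\nu_\star$, we have $\nu\ge\nu_\star$, and we may assume $\nu>0$. Define an alternative by
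$$r'(z)=r(z)+\frac{t\mu_z\sigma_r^2}\nu,\qquad\mathbf P'_z(y)=\mathbf P_z(y)\Big\{1+\frac{t\gamma\mu_z}\nu\big(V^\star(y)-\mathbf P_zV^\star\big)\Big\}.$$
The condition $m\ge N_0$ gives either $tHb\le\nu_\star$ or $tb\le\sigma_r$. In both cases $t\mu_zb\le\nu$, so $\mathbf P'$ is a transition kernel. Moreover, $\|\mathbf P'_z-\mathbf P_z\|_1\le t\gamma\mu_z\varphi_z(V^\star)/\nu\le t$.

Bounding the transition terms by $\chi^2$-divergences, the Kullback–Leibler divergence for one sample is at most $t^2\sum_z\mu_z^2\sigma_z^2/\nu^2=t^2$. By Pinsker's inequality, the laws of $m$ samples are within $1/2$ in total variation. Let $\theta'$ be the optimal $Q$-function of the alternative, and set $W=\|\theta'-\theta^\star\|_\infty$. Le Cam's two-point bound gives $\mathfrak M_m/\sqrt m\ge W/4$.

The Bellman equation for $\theta'$ says that $\theta'=\theta(r+\zeta)$, where
$$\zeta(z)=(r'-r)(z)+\gamma(\mathbf P'_z-\mathbf P_z)V_{\theta'}\ \ge\ \frac{t\mu_z\sigma_z^2}\nu-tW.$$
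By (1),
$$W\ge(\theta'-\theta^\star)(z_0)\ge(\theta^\pi-\theta^\star)(z_0)+t\nu-HtW\ge\Gamma(t)-W/2 .$$
Thus $W\ge2\Gamma(t)/3$, which proves the claim. ∎

## 4 Proof of Theorem 2

Throughout the proof, let $t=1/(2\sqrt m)$ and $\alpha=\sqrt{2\ell/n}$. The definitions (4) and the assumption $m\ge20H^3$ give
$$\alpha H^{3/2}\sqrt\ell\le\tfrac1{100},\qquad14\alpha\sqrt\ell\le t.\tag{9}$$
Define the noise amplitudes
$$s_z(V)=\alpha\big\{\sigma_r+\gamma\varphi_z(V)+\alpha\|V\|_{\rm span}\big\},\qquad s=s(V^\star).$$
Because $\varphi_z$ and the span are seminorms,
$$|s_z(V)-s_z(V')|\le\alpha\big\{\varphi_z(V-V')+\alpha\|V-V'\|_{\rm span}\big\}\le2\alpha\|V-V'\|_\infty.\tag{10}$$
We use three measures of the size of $s$, all of which are functions of $r$:
$$\kappa_\infty=\|s\|_\infty,\qquad\kappa_1=\max_\pi\|\mathbf U^\pi s\|_\infty,$$
$$\kappa_2=\max_{\pi,z_0}\Big\{4\sqrt{2\ell}\,\|\mathbf U^\pi(z_0,\cdot)\,s\|_2-(\theta^\star-\theta^\pi)(z_0)\Big\}.$$

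The proof rests on three lemmas.

**Lemma 1.** *For every MDP:*

(a) $\kappa_\infty\le\kappa_2/4$ *and* $\kappa_\infty\le\kappa_1\le\min\{H\kappa_2,\ 3\alpha H^{3/2}B\}$.

(b) $\kappa_2\le\Gamma(t)+Hb/m$. *If $m\ge N_0$, then* $\kappa_2\le2\Gamma(t)$.

The next lemma is the core of the argument. It controls the effect of one re-centering batch.

**Lemma 2.** *Let $\overline{\mathbf T}$ be an average of $n$ empirical operators, and let $\xi=\overline{\mathbf T}(\theta^\star)-\theta^\star$. In each of the three settings, with probability at least $1-11HDe^{-\ell}$,*
$$\|\theta(r+\xi)-\theta^\star\|_\infty\le c\Lambda\kappa_2.$$

The last lemma is a version of the within-epoch bound of [Wai19].

**Lemma 3.** *In epoch $j$, let $\widehat\theta_j=\theta\big(r+\overline{\mathbf T}(\bar\theta_j)-\mathbf T(\bar\theta_j)\big)$. With probability at least $1-2nDe^{-\ell}$,*
$$\|\bar\theta_{j+1}-\widehat\theta_j\|_\infty\le\tfrac14\|\bar\theta_j-\widehat\theta_j\|_\infty.$$

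Lemmas 1 and 3 are proved in Appendix B, and Lemma 2 in Section 4.2.

### 4.1 Completing the proof

Let $e_j=\|\bar\theta_j-\theta^\star\|_\infty$. Write $\widehat{\mathbf P}$ for the empirical kernel of the re-centering batch in epoch $j$. Then
$$\overline{\mathbf T}(\bar\theta_j)-\mathbf T(\bar\theta_j)=\xi+\gamma(\widehat{\mathbf P}-\mathbf P)(V_{\bar\theta_j}-V^\star).$$
Given $r$, the batch is independent of $\bar\theta_j$. Hoeffding's inequality therefore bounds the last term by $\alpha e_j$ in the $\ell_\infty$-norm, except with probability $2De^{-\ell}$. By Lemma 2,
$$\|\widehat\theta_j-\theta^\star\|_\infty\le c\Lambda\kappa_2+\alpha He_j.$$
Combining this with Lemma 3 and (9) gives
$$e_{j+1}\le\tfrac14e_j+\tfrac54\|\widehat\theta_j-\theta^\star\|_\infty\le\tfrac12e_j+c\Lambda\kappa_2.\tag{11}$$

We next bound the initial error. The Bellman equation gives $\max_zr(z)\le b+(1-\gamma)\min V^\star$, so that $0\le H\max_zr(z)-V^\star\le Hb$. Except with probability $2De^{-\ell}$, it follows that
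$$e_1\le H\big(\sigma_r\sqrt{2\ell}+b\big)\le Hn\kappa_\infty.$$
Since $2^{-M}Hn\le1$, iterating (11) yields $e_{M+1}\le c\Lambda\kappa_2$. The total failure probability is at most
$$\{M(11H+2+2n)+2\}De^{-\ell}\le2NDe^{-\ell}=\delta.$$
Lemma 1(b) now gives (6), and together with Theorem 1 it gives (7). ∎

### 4.2 Proof of Lemma 2

Given $r$, the coordinates of $\xi$ are independent and centered, with variances $\sigma_z^2/n$. The Gaussian tail bound and Bernstein's inequality give $\mathbb P(|\xi_z|>s_z\mid r)\le4e^{-\ell}$. Hence the event $\mathcal A=\{|\xi|\le s\}$ fails with probability at most $4De^{-\ell}$. On $\mathcal A$, identity (1) gives
$$\|\theta(r+\xi)-\theta^\star\|_\infty\le\kappa_1\le H\kappa_2.\tag{12}$$
By Lemma 1(a), it therefore suffices to prove
$$\|\theta(r+\xi)-\theta^\star\|_\infty\le c\,(1+\kappa_1/\rho)\,\kappa_2.\tag{13}$$

The coordinates of $\xi$ remain independent given $(r,\mathcal A)$. By the Cauchy–Schwarz inequality, their conditional mean $\bar\xi$ satisfies
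$$|\bar\xi_z|\le4e^{-\ell/2}\sigma_z/\sqrt n\le s_z/H.$$
Fix an optimal policy $\pi^\star$, taking the designated one in setting LIP. Hoeffding's inequality shows that, except with conditional probability $2De^{-\ell}$,
$$\|\mathbf U^{\pi^\star}\xi\|_\infty\le\kappa_2/4+\kappa_\infty\le\kappa_2.\tag{14}$$
In particular, (1) gives $\theta(r+\xi)\ge\theta^\star-\kappa_2$.

#### 4.2.1 Setting DIF

It remains to bound $\theta(r+\xi)$ from above. We first extract a regular component from each density. Define
$$q_z(y)=\sup_{h\ge0}2^{-h/\rho}p_z(y-h).$$
Iterating (5) gives $p_z\le q_z\le2p_z$. By construction,
$$q_z(y+h)\ge2^{-h/\rho}q_z(y)\qquad\text{for all }h\ge0.\tag{15}$$
Given $r$, draw independent Bernoulli variables $I_z$ with
$$\mathbb P(I_z=1\mid r)=\frac{q_z(r(z))}{2p_z(r(z))}\in[\tfrac12,1].$$
Given $I$, the rewards are independent, and $r(z)$ has density proportional to $q_z$ whenever $I_z=1$. Finally, let $\varepsilon\in\{-1,1\}^D$ be uniform and independent of $(r,I)$.

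**Lemma 4.** *Let $T=(5+48\kappa_1/\rho)\kappa_2$. With probability at least $1-2De^{-\ell}$ over $(r,I,\varepsilon)$,*
$$\theta(r+4I\varepsilon s)\le\theta^\star+T.$$

We prove this lemma in Section 4.3. Here we transfer it to $\xi$ by convexity.

For a convex function $g$ on $\mathbb R$, the function $\psi(a)=\frac12\{g(a)+g(-a)\}-g(0)$ is convex, nonnegative and zero at the origin. Given $(r,\mathcal A)$, the variable $\xi_z-\bar\xi_z$ is centered and lies in $[-2s_z,2s_z]$. Therefore
$$\mathbb E[g(\xi_z-\bar\xi_z)\mid r,\mathcal A]-g(0)\le\psi(2s_z)\le\tfrac12\psi(4s_z)\le\mathbb E[g(4I_z\varepsilon_zs_z)\mid r]-g(0).$$
For fixed $r$, apply this inequality one coordinate at a time to the convex function
$$f(y)=\Big(\max_z\{\theta(r+y)-\theta^\star\}(z)-T\Big)_+.$$
Let $\mathcal B$ be the event that the conclusion of Lemma 4 fails. We obtain
$$\mathbb E[f(\xi-\bar\xi)\mid r,\mathcal A]\le\mathbb E[f(4I\varepsilon s)\mid r]\le4H\kappa_\infty\,\mathbb P(\mathcal B\mid r).$$
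Now apply Markov's inequality and integrate over $r$. (When $\kappa_\infty=0$ there is no noise, and nothing to prove.) This gives
$$\mathbb P\big(\mathcal A,\ f(\xi-\bar\xi)>\kappa_\infty\big)\le8HDe^{-\ell}.$$
On the rest of $\mathcal A$ we have $\theta(r+\xi)\le\theta^\star+T+2\kappa_\infty$. Together with (14), this proves (13). The failure probabilities sum to $(6+8H)De^{-\ell}\le11HDe^{-\ell}$.

#### 4.2.2 Settings UNQ and LIP

If $\rho\le4\kappa_2$, then (13) follows from the first inequality in (12). Suppose that $\rho>4\kappa_2$ and that (14) holds.

In setting UNQ, the policy $\pi^\star$ is greedy for $\theta^\star+\mathbf U^{\pi^\star}\xi$. This vector therefore equals $\theta(r+\xi)$, and the error is at most $\kappa_2$.

In setting LIP, let $\theta_a=\theta(r+a\xi)$ for $a\in[0,1]$, with greedy policy $\pi$, and let $v_a=\theta_a-\theta^\star$. Then
$$(\mathbf I-\gamma\mathbf P^{\pi^\star})v_a=a\xi+\gamma(\mathbf P^\pi-\mathbf P^{\pi^\star})\theta_a,\qquad0\le(\mathbf P^\pi-\mathbf P^{\pi^\star})\theta_a\le(\mathbf P^\pi-\mathbf P^{\pi^\star})v_a.$$
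Hence $\|v_a\|_\infty\le\kappa_2+\|v_a\|_\infty^2/\rho$, which excludes the value $\|v_a\|_\infty=\rho/2$. By continuity from $v_0=0$, we get $\|v_1\|_\infty<\rho/2$, and so $\|v_1\|_\infty\le2\kappa_2$. ∎

### 4.3 Proof of Lemma 4

The amplitudes $s$ depend on all the rewards. We replace them by amplitudes that depend only on the perturbed solution, so that conditioning on this solution fixes them. Let $\vartheta$ solve
$$\vartheta=r+\gamma\mathbf PV_\vartheta+4I\varepsilon\,s(V_\vartheta).\tag{16}$$
By (9) and (10), the right side is a contraction in $\vartheta$ with modulus $\gamma+8\alpha\le1-\frac1{2H}$. Thus $\vartheta$ exists and is unique. Write $\widehat s=s(V_\vartheta)$, and let $\pi$ be greedy for $\vartheta$. Then
$$\vartheta=\theta(r+4I\varepsilon\widehat s)=\theta^\pi+\mathbf U^\pi(4I\varepsilon\widehat s).\tag{17}$$

The key fact is that observing $\vartheta$ creates only a small upward bias in each sign.

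**Lemma 5.** *Almost surely on $\{I_z=1\}$,*
$$\mathbb E\big[\varepsilon_z\mid\vartheta,\,I,\,(\varepsilon_{z'})_{z'\ne z}\big]\le3\widehat s_z/\rho+12\alpha\sqrt H.$$

We prove this in Section 4.4. Condition on $(\vartheta,I)$, which fixes $\pi$ and $\widehat s$, and reveal the signs one at a time. By the tower property, Lemma 5 also bounds the mean of each sign given the preceding ones.

Fix $z_0$ and put $\mu=\mathbf U^\pi(z_0,\cdot)$. The coefficients $4\mu_zI_z\widehat s_z$ in (17) are nonnegative. By the Azuma–Hoeffding inequality and a union bound, except with probability $De^{-\ell}$, every $z_0$ satisfies
$$(\vartheta-\theta^\pi)(z_0)\le4\sqrt{2\ell}\,\|\mu\widehat s\|_2+\frac{12}\rho\sum_z\mu_z\widehat s_z^2+48\alpha\sqrt H\sum_z\mu_z\widehat s_z.\tag{18}$$
Conditioning instead on $(r,I)$, Hoeffding's inequality gives, except with probability $De^{-\ell}$,
$$\mathbf U^{\pi^\star}(4I\varepsilon s)\ge-\kappa_2.\tag{19}$$

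The rest of the argument is deterministic. Put $E=\|\vartheta-\theta^\star\|_\infty$ and $d=\|\widehat s-s\|_\infty$, so that $d\le2\alpha E$ by (10). Equation (17) gives $E\le4H(\kappa_\infty+d)$, and hence $E\le8H\kappa_\infty$. Using (9), we deduce that
$$Hd^2\le\kappa_\infty^2,\qquad4\sqrt{2\ell}\,Hd\le E/2.$$
Consequently,
$$\|\mu\widehat s\|_2\le\|\mu s\|_2+Hd,\qquad\sum_z\mu_z\widehat s_z^2\le2\kappa_\infty\kappa_1+2Hd^2\le4\kappa_\infty\kappa_1,\qquad\sum_z\mu_z\widehat s_z\le2H\kappa_\infty.$$
Substitute these bounds into (18), subtract $(\theta^\star-\theta^\pi)(z_0)$, and use the definition of $\kappa_2$. This gives
$$\vartheta-\theta^\star\le\kappa_2+E/2+48\kappa_\infty\kappa_1/\rho+\kappa_\infty.$$
In the other direction, (1), (17) and (19) give
$$\vartheta-\theta^\star\ge-\kappa_2-4Hd\ge-\kappa_2-E/2.$$
Since $\kappa_\infty\le\kappa_2/4$, the two bounds imply $E\le T/2$. Finally,
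$$\theta(r+4I\varepsilon s)\le\vartheta+4Hd\le\theta^\star+2E\le\theta^\star+T.\qquad∎$$

### 4.4 Proof of Lemma 5

Condition on $I$, and write $p_z^I$ for the conditional density of $r(z)$. Equation (16) reads $r=\Psi_\varepsilon(\vartheta)$, where
$$\Psi_\varepsilon(\theta)=\theta-\gamma\mathbf PV_\theta-4I\varepsilon\,s(V_\theta).$$
This map is the identity minus a contraction, so it is a bi-Lipschitz bijection of $\mathbb R^D$. By the change-of-variables formula for Lipschitz maps, the joint density of $(\vartheta,\varepsilon)$ is
$$2^{-D}\,|\det\mathbf J_\varepsilon(\vartheta)|\prod_{z'}p^I_{z'}\big(\Psi_\varepsilon(\vartheta)(z')\big),\tag{20}$$
where $\mathbf J_\varepsilon$ is the Jacobian of $\Psi_\varepsilon$.

For almost every $\vartheta$, the greedy policy $\pi$ is unique and the Lipschitz map $\theta\mapsto4Is(V_\theta)$ is differentiable at $\vartheta$. Fix such a point and call the derivative $\mathbf A$. Then
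$$\mathbf J_\varepsilon=\mathbf I-\gamma\mathbf P^\pi-\operatorname{diag}(\varepsilon)\mathbf A.$$
For $v\in\mathbb R^D$, write $v_\pi(x)=v(x,\pi(x))$. For small $a$ we have $V_{\vartheta+av}=V_\vartheta+av_\pi$. By (10), each row of $\mathbf A$ therefore satisfies
$$|\mathbf A_zv|\le4\alpha\big\{\varphi_z(v_\pi)+\alpha\|v_\pi\|_{\rm span}\big\}\le8\alpha\|v\|_\infty.\tag{21}$$

Fix $z$ with $I_z=1$, and fix all other signs. We compare (20) at $\varepsilon_z=1$ and at $\varepsilon_z=-1$.

**The density factor.** Only the factor with index $z$ changes. With $y=(\vartheta-\gamma\mathbf PV_\vartheta)(z)$, it is proportional to $q_z(y-4\varepsilon_z\widehat s_z)$. By (15),
$$q_z(y-4\widehat s_z)\le e^{6\widehat s_z/\rho}\,q_z(y+4\widehat s_z).\tag{22}$$

**The determinant.** Let $\mathbf J_0$ be the matrix obtained by setting $\varepsilon_z=0$. Let $\mathbf e_z$ be the coordinate vector, and put $v=\mathbf J_0^{-1}\mathbf e_z$. The matrix determinant lemma gives
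$$\det\mathbf J_\varepsilon=(1-\varepsilon_z\mathbf A_zv)\det\mathbf J_0.$$
A Neumann series gives $\|v\|_\infty\le2H$. Let $w=\mathbf U^\pi\mathbf e_z$. By the resolvent identity, (21) and (9),
$$\|v-w\|_\infty\le H\cdot8\alpha\cdot2H\le0.16\sqrt H.$$

The vector $w$ counts expected discounted visits to $z$. The Markov property at the first visit gives $0\le w\le w(z)\le H$. We also have $w(z)=1+\gamma\mathbf P_zw_\pi$. Hence
$$\varphi_z(w_\pi)^2\le\mathbf P_z\big(w(z)-w_\pi\big)^2\le w(z)\big(w(z)-\mathbf P_zw_\pi\big)\le w(z)\le H.$$
Thus $w$ has standard deviation at most $\sqrt H$ under $\mathbf P_z$, although its entries can be as large as $H$. Substituting into (21),
$$|\mathbf A_zv|\le4\alpha\big(1.16\sqrt H+4\alpha H\big)\le8\alpha\sqrt H\le\tfrac12.$$
Since $\frac{1+a}{1-a}\le e^{3a}$ on $[0,\frac12]$, the two determinants differ by a factor of at most $e^{24\alpha\sqrt H}$.

Combining this with (22), the conditional odds of $\varepsilon_z=1$ are at most $e^\lambda$, where $\lambda=6\widehat s_z/\rho+24\alpha\sqrt H$. The conditional mean is then at most $\tanh(\lambda/2)\le\lambda/2$. ∎

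## 5 Proof of Theorem 3

Let $\tau=\sqrt{H/N}$. A density that is diffuse at one scale is diffuse at every smaller scale. We may therefore replace $\rho$ by $\max\{\rho,\tau\}$, after which the minimum in the theorem equals $H\tau/\rho$. Set
$$S=N^3,\qquad k=\lceil10\log_2N\rceil,\qquad h=\frac{c_1\tau}k,\qquad\lambda=\frac1{4\rho},\qquad\omega=\frac\pi h.$$
Here $c_1\le1/16$ is a small constant, and $c_0$ is then chosen sufficiently large.

**The reward density.** Let
$$p(y)=Z^{-1}\lambda e^{-\lambda y}\big(1+\tfrac15\cos\omega y\big)\mathbb 1\{y\ge0\},$$
where $Z\in[\frac45,\frac65]$ is the normalizing constant. This density is $\rho$-diffuse, because $\frac23e^{-1/4}>\frac12$. For independent $G_1,G_2\sim p$, define $f(y)=\mathbb E\max\{G_1-y,G_2\}$.

**Two priors.** Let $\Pi_0$ and $\Pi_1$ put mass $2^{1-k}\binom kj$ on the even and odd integers $j\in\{0,\dots,k\}$, respectively. For any function $F$,
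$$\mathbb E_0F(J)-\mathbb E_1F(J)=2^{1-k}\sum_{j=0}^k(-1)^j\binom kjF(j).\tag{23}$$
In particular, their moments of order less than $k$ agree. The function $f$ nevertheless separates them.

**Lemma 6.** *For small enough $c_1$, we have* $\epsilon:=|\mathbb E_0f(Jh)-\mathbb E_1f(Jh)|\ge c\tau^2/(\rho k^2)$.

**The MDPs.** There are $S$ active states and $S$ passive states. From a passive state, both actions lead to a uniformly random passive state. From an active state $x$, action $u$ leads to a uniformly random passive state with probability $q(x,u)$, and otherwise to a uniformly random active state. We take
$$q(x,2)=q_0=\frac1{2H},\qquad q(x,1)=q_0+J_x\eta,\qquad\eta=\frac{4h}{\gamma H},$$
where the $J_x$ are independent draws from $\Pi_0$, or independent draws from $\Pi_1$. Our choices ensure that $q(x,u)\le1/H$ and $Nk^2\eta^2\le q_0(1-q_0)$.

Draw $G(x,u)\sim p$ independently of each other and of $J$. The mean reward is $G(x,u)$ at passive states and $a+G(x,u)$ at active states, where
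$$a=\tfrac14+\tfrac\gamma8+f(0)-\tfrac12\{\mathbb E_0f(Jh)+\mathbb E_1f(Jh)\}.$$
Since $f$ is nonincreasing and $1$-Lipschitz, we have $\frac14\le a\le\frac38+kh\le\frac12$. Hence
$$\mathbb P(\|r\|_\infty>1)\le6Se^{-1/(8\rho)}\le0.01.$$

**Lemma 7.** *Every MDP in this family with $\|r\|_\infty\le1$ satisfies $\mathfrak M_{m'}\le c\sqrt H$ for all $m'\ge H$.*

Lemmas 6 and 7 are proved in Appendix C.

**The priors are indistinguishable.** The law of the data depends on $J_x$ only through the number of transitions from $(x,1)$ to passive states. This count is binomial with parameters $(N,q_0+J_x\eta)$. Let $L_j$ be the likelihood ratio of the count under $J_x=j$ relative to $J_x=0$. Under $J_x=0$,
$$\mathbb E[L_jL_{j'}]=\Big(1+\frac{jj'\eta^2}{q_0(1-q_0)}\Big)^N.$$
Let $\bar L_0$ and $\bar L_1$ be the averages of $L_J$ under the two priors. By moment matching,
$$\mathbb E(\bar L_0-\bar L_1)^2=\sum_{i\ge k}\binom Ni\Big(\frac{\eta^2}{q_0(1-q_0)}\Big)^i\big(\mathbb E_0J^i-\mathbb E_1J^i\big)^2\le\sum_{i\ge k}\frac1{i!}\le\frac4{2^k}.$$
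The total variation distance for one count is thus at most $2^{-k/2}\le N^{-5}$. For the full data it is at most $SN^{-5}\le0.1$.

**The values are separated.** Let $w^\star$ be the average of $V^\star$ over active states minus its average over passive states. Averaging the Bellman equation over each class and subtracting shows that $w^\star$ is the zero of
$$g(w)=\frac1S\sum_{x\text{ active}}\max_u\{r(x,u)-\gamma q(x,u)w\}-\frac1S\sum_{x\text{ passive}}\max_ur(x,u)-\frac wH.$$
This function is strictly decreasing and $(2/H)$-Lipschitz. At $w_0=H/4$ we have $\gamma\eta w_0=h$. By the choice of $a$, the mean of $g(w_0)$ is $\epsilon/2$ under one prior and $-\epsilon/2$ under the other. Its variance is at most $c\rho^2/S$, so Chebyshev's inequality gives
$$\mathbb P\big(|g(w_0)-\mathbb Eg(w_0)|>\epsilon/4\big)\le\frac{c(\rho k)^4}{S\tau^4}\le0.01.$$
Outside this event, $w^\star\ge w_0+H\epsilon/8$ under the first prior and $w^\star\le w_0-H\epsilon/8$ under the second.

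**Conclusion.** Form $\widehat w$ from $V_{\widehat\theta_N}$ by the same averages that define $w^\star$. Then $|\widehat w-w^\star|\le2\|\widehat\theta_N-\theta^\star\|_\infty$. The test that compares $\widehat w$ with $w_0$ errs with probability at least $0.45$ under one of the priors. Under that prior, with probability at least $0.43$, we have $\|r\|_\infty\le1$ and
$$\|\widehat\theta_N-\theta^\star\|_\infty\ge\frac{H\epsilon}{16}\ge\frac c{k^2}\cdot\frac{H\tau}\rho\cdot\sqrt{\frac HN}.$$
By averaging, the same holds for some fixed value of $J$, that is, for a fixed kernel $\mathbf P$. Lemma 7 completes the proof. ∎

## 6 Discussion

We have shown that instance-optimal estimation of $\theta^\star$ does not require identifying the optimal policy. After the mean rewards of any MDP are perturbed at scale $\rho$, variance-reduced $Q$-learning attains the local minimax risk at sample size $(1-\gamma)^{-3}\rho^{-2}$, up to logarithms. Over the class of $\rho$-diffuse perturbations, no estimator has a smaller threshold.

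Three questions remain. First, our comparison is with the local minimax risk at a sample size smaller by a factor of order at most $\ell^3$, and this factor can probably be reduced. Second, as in [KXWJ21], absorbing the term $Hb/m$ requires $m\ge N_0$. This is automatic when $\sigma_r\ge\|r\|_\infty/\sqrt H$, but it is an additional condition for less noisy rewards. Third, the threshold may depend on the class of perturbations. The proof of Theorem 3 uses oscillating densities, so a debiased estimator might do better under exactly Gaussian perturbations. Compactly supported perturbations are not covered by Theorem 2.

## Appendix A: Calculations for Example 1

The action gap at state $x$ is $|G(x,1)-G(x,2)|$. These gaps are independent, with density at least $c/\rho$ on $[0,\rho]$. Their minimum is therefore at most $c\rho/|\mathcal X|$ with probability at least $0.99$.

Let $z=(x,u)$ be a suboptimal pair with gap $\Delta$, and put $\theta=\theta^\star+2\Delta\mathbf e_z$. The greedy policy $\pi$ for $\theta$ selects $u$ at $x$. Since $\mathbf P_z(x)\ge1/2$, we have $\|(\mathbf P^\pi-\mathbf P^{\pi^\star})(\theta-\theta^\star)\|_\infty\ge\Delta$. Hence $L\ge1/(4\Delta)$.

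Neither the state process nor $\sigma_{(x,u)}$ depends on the actions. Changing the policy thus only permutes the two entries of $\nu(\pi)$ at each state. It follows that $\|\nu(\pi)\|_\infty=\nu_\star$ for every $\pi$, and so $\Gamma(t)=t\nu_\star$.

## Appendix B: Auxiliary lemmas for Theorem 2

### B.1 Proof of Lemma 1

**Part (a).** The diagonal entries of $\mathbf U^\pi$ are at least one and its rows sum to $H$. This gives $\kappa_\infty\le\kappa_1\le H\kappa_\infty$. Taking an optimal policy in the definition of $\kappa_2$ gives $\kappa_2\ge4\kappa_\infty$.

The remaining bound is a total variance argument in the style of [AMK13], applied to an arbitrary policy. Let $a=H\|r\|_\infty$, $v(x,u)=V^\star(x)$ and $g=v-\theta^\star\ge0$. Let $\varphi$ be the vector with entries $\varphi_z(V^\star)$. Since $\gamma\mathbf P^\pi v=v-g-r$,
$$\gamma^2\varphi^2=\gamma^2\mathbf P^\pi v^2-(\gamma\mathbf P^\pi v)^2\le-(\mathbf I-\gamma\mathbf P^\pi)v^2+2a\big(g+\|r\|_\infty\big).$$
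Also $\mathbf U^\pi g=v-\theta^\pi\le2a$. Therefore $\mathbf U^\pi(\gamma^2\varphi^2)\le6a^2$, and the Cauchy–Schwarz inequality gives $\mathbf U^\pi(\gamma\varphi)\le\sqrt{6H}\,a$. Using $b\le2a$ and (9),
$$\kappa_1\le\alpha\big\{H\sigma_r+\sqrt{6H}\,a+2\alpha Ha\big\}\le3\alpha H^{3/2}B.$$

**Part (b).** Since $\sigma_r+\gamma\varphi_z(V^\star)\le\sqrt2\,\sigma_z$, we have
$$4\sqrt{2\ell}\,s_z\le\alpha\sqrt\ell\,(8\sigma_z+6\alpha b).$$
By (9), this implies $\kappa_2\le\Gamma(t)+t\alpha Hb$. The first claim follows from $\alpha\le t\le m^{-1/2}$.

If $m\ge N_0$, then $\alpha Hb\le\nu_\star$ or $\alpha b\le\sigma_r$. In the first case, $t\alpha Hb\le t\nu_\star\le\Gamma(t)$. In the second case, $4\sqrt{2\ell}\,s_z\le t\sigma_z$, so that $\kappa_2\le\Gamma(t)$. ∎

### B.2 Proof of Lemma 3

We follow [Wai19]. Condition on $r$, $\bar\theta_j$ and the re-centering batch, and put $w=\|\bar\theta_j-\widehat\theta_j\|_\infty$. The vectors
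$$W_k=\big\{\widehat{\mathbf T}_k(\widehat\theta_j)-\widehat{\mathbf T}_k(\bar\theta_j)\big\}-\big\{\mathbf T(\widehat\theta_j)-\mathbf T(\bar\theta_j)\big\}$$
are independent and centered. Each coordinate lies in an interval of length $2w$.

Define $S_1=0$ and $S_{k+1}=(1-a_k)S_k+a_kW_k$. With $a_0=1$, we have $1-a_k\le1-a_k/H=a_k/a_{k-1}$. The weights of $W_1,\dots,W_k$ in $S_{k+1}$ are therefore at most $a_k$, and they sum to at most one. By Hoeffding's inequality, except with probability $2nDe^{-\ell}$,
$$\|S_{k+1}\|_\infty\le w\sqrt{2\ell a_k}\qquad\text{for all }k\le n.$$

Let $d_k=\|\theta_k-\widehat\theta_j-S_k\|_\infty$. Since $\widehat{\mathbf T}_k$ is a $\gamma$-contraction,
$$d_{k+1}\le\frac{a_k}{a_{k-1}}d_k+a_k\|S_k\|_\infty.$$
Thus $d_{n+1}\le a_n\big(w+\sum_{k\le n}\|S_k\|_\infty\big)$. Using $a_k\le H/k$ and (9),
$$\|\theta_{n+1}-\widehat\theta_j\|_\infty\le w\big(H/n+2\alpha H^{3/2}+\alpha\sqrt H\big)\le w/4.\qquad∎$$

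## Appendix C: Auxiliary lemmas for Theorem 3

### C.1 Proof of Lemma 6

We have $f(y)=\mathbb EG_2+\mathbb E(G_1-G_2-y)_+$ and $\cos\omega(u+jh)=(-1)^j\cos\omega u$. Hence, for integers $j\ge0$,
$$f(jh)=\mathbb EG_2+Z^{-2}e^{-\lambda jh}\{A_0+(-1)^jA_1\},$$
where
$$A_0=\int_0^\infty\!\!\int_v^\infty(u-v)\lambda^2e^{-\lambda(u+v)}\big(1+\tfrac15\cos\omega v\big)\,du\,dv\in[0,1/\lambda],$$
and $A_1$ is the same integral with the additional factor $\frac15\cos\omega u$. Direct integration gives
$$A_1=\frac{\lambda^2}5\operatorname{Re}\bigg[\frac1{(\lambda-i\omega)^2}\Big(\frac1{20\lambda}+\frac1{2\lambda-i\omega}+\frac1{20(\lambda-i\omega)}\Big)\bigg]=-\frac{\lambda}{100\,\omega^2}\big(1+O(\lambda/\omega)\big).$$
Since $k\lambda h\le c_1/4$, we have $|A_1|\ge\lambda h^2/2000$ for small $c_1$. By (23),
$$\epsilon=\frac2{Z^2}\bigg|A_0\Big(\frac{1-e^{-\lambda h}}2\Big)^k+A_1\Big(\frac{1+e^{-\lambda h}}2\Big)^k\bigg|.$$
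The second term has absolute value at least $|A_1|e^{-k\lambda h}\ge|A_1|/2$. The first is at most $\lambda^{-1}(\lambda h)^4\le c_1^2\lambda h^2$. For small $c_1$, we conclude that $\epsilon\ge c\lambda h^2$, which is the claim. ∎

### C.2 Proof of Lemma 7

Fix an MDP in the family with $\|r\|_\infty\le1$. Then $b\le2H$ and $|w^\star|\le2H$. By the Bellman equation, $V^\star(x)$ is within $3$ of $\gamma$ times the average of $V^\star$ over the class of $x$. The class changes with probability at most $1/H$, so
$$\varphi_z(V^\star)\le3+2\sqrt H.$$
For $i\ge1$, the entries of $(\mathbf P^\pi)^i$ are at most $1/S$, so its rows have Euclidean norm at most $S^{-1/2}\le1/H$. It follows that $\|\mathbf U^\pi\zeta\|_\infty\le2\|\zeta\|_2$ for all $\pi$ and $\zeta$.

Consider any alternative $(\mathbf P',r')$ with optimal $Q$-function $\theta'$, and put $W=\|\theta'-\theta^\star\|_\infty$. Write $e^{-\beta_z}$ for the Hellinger affinity between the two laws of one observation at $z$, and let $\beta=\sum_z\beta_z$. With $m'$ samples, the likelihood ratio test errs with probability at most $e^{-m'\beta}$ under either MDP. The contribution of this alternative to $\mathfrak M_{m'}$ is thus at most
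$$\sqrt{m'}\,We^{-m'\beta}.\tag{24}$$
We may assume that $\beta<\infty$. Then
$$|r'(z)-r(z)|\le\sqrt{8H\beta_z},\qquad\big\|\sqrt{\mathbf P'_z}-\sqrt{\mathbf P_z}\big\|_2^2\le2\beta_z,\qquad\|\mathbf P'_z-\mathbf P_z\|_1\le\sqrt{8\beta_z}.$$
Center $V^\star$ under $\mathbf P_z$, and use the identity $p'-p=(\sqrt{p'}-\sqrt p)^2+2\sqrt p\,(\sqrt{p'}-\sqrt p)$. This gives
$$|(\mathbf P'_z-\mathbf P_z)V^\star|\le2\beta_zb+\sqrt{8\beta_z}\,\varphi_z(V^\star).$$
As in Section 3, we have $\theta'=\theta(r+\zeta)$ with $\zeta=r'-r+\gamma(\mathbf P'-\mathbf P)V_{\theta'}$. By (1),
$$W\le2\|\zeta\|_2\le c\big(\sqrt{H\beta}+H\beta+\sqrt\beta\,W\big).$$

If $\beta$ is below a small universal constant, then $W\le c(\sqrt{H\beta}+H\beta)$. In this case (24) is at most $c(\sqrt H+H/\sqrt{m'})\le c\sqrt H$.

Otherwise, $W\le H(2+\sqrt{8H\beta})\le cH^{3/2}\beta$. Since $m'\ge H$, the quantity (24) is then at most $c\,(m')^2\beta e^{-m'\beta}\le c$. ∎
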